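\documentclass[12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\bm{1}}
\newcommand{\wh}{\widehat}
\newcommand{\dist}{\operatorname{dist}}

\title{Exact tail exponents of the adaptive Bayes estimator\\ for jump-diffusions under small noise asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive Bayes estimator for a jump-diffusion with small noise $\ve$ filters out the jumps, and its normal limit for the drift and diffusion parameters does not involve them. We ask how far into the tails this remains true, and we determine the exact tail exponents. They are Gaussian up to a critical level. Beyond it, the likeliest cause of an error is that rare jumps carry the path to a less informative region, and the exponent is the value of an impulse control problem. When such a region can be reached, the critical level is of order $\ve^{-1/2}$ standard errors for gamma or inverse Gaussian jumps, and of order $\log(1/\ve)$ for log-normal jumps. No drift estimator has a better local minimax exponent. For exponential jump tails we also find the minimax exponent of drift errors much larger than $\sqrt\ve$. Its speed is $\ve^{-1}$, rather than the classical $\ve^{-2}$, whenever the jumps can make the information singular at finite cost.
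\end{abstract}

\noindent{\it Key words:} Jump-diffusion; small noise; adaptive Bayes estimator; moderate deviations; impulse control; minimax bound.\\
{\it MSC2020:} \textbf{Primary 62M05}; Secondary 60F10, 62F12, 62F15.

\section{Introduction}

Let $X=(X_t)_{t\in[0,1]}$ solve the one-dimensional equation
\begin{equation}\label{sde}
dX_t=a(X_t,\mu)\,dt+\ve\, b(X_t,\sigma)\,dW_t+\ve\, c(X_{t-})\,dJ_t,\qquad X_0=x_0 .
\end{equation}
Here $W$ is a Brownian motion, and $J$ is an independent compound Poisson process with intensity $\lambda$, whose jumps $V_1,V_2,\dots$ have density $f$. The unknown parameter is $\theta=(\sigma,\mu)\in\Theta_1\times\Theta_2$, where $\Theta_j\subset\mathbb R^{d_j}$ is bounded, open and convex. The quantities $c$, $f$ and $\lambda$ need not be known. We observe $X$ at the times $t_k=k/n$. As $n\to\infty$, we let $\ve\to0$, and $\lambda$ may diverge subject to $\ve\lambda\to0$.

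This scheme is due to Kobayashi and Shimizu \cite{KS}, who proved asymptotic normality of a threshold estimator. Suzuki, Wakamatsu and Shimizu \cite{SWS} obtained the same limit for an adaptive Bayes estimator, following the ergodic theory of Yoshida \cite{Y} and Ogihara and Yoshida \cite{OY}. For $\sigma$ and $\mu$, the limiting covariance is the inverse Fisher information along the noiseless path, exactly as if there were no jumps. Concerning tails, \cite{SWS} gives moment bounds for an ideal estimator that knows which intervals contain jumps.

We ask whether the filter also removes the jumps from the tails of the actual estimator. In general it does not. A jump that is deleted from the contrast function still moves the path, and so changes the information in every later increment. Moreover, moving the path by jumps is far more probable than moving it by the Brownian motion. For the drift estimator $\wh\mu$ we prove that
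\begin{equation}\label{informal}
-\log\PP\big(|\wh\mu-\mu_0|>\ve r\big)=\inf_\phi\Big\{\Lambda S(\phi)+\frac{r^2}2\,\iota_2(\phi)\Big\}+o(r^2),
\end{equation}
and we prove the analogous formula for $\wh\sigma$. Here $\phi$ ranges over the paths that the jumps can produce, $\Lambda S(\phi)$ is the cost of producing $\phi$, and $\iota_2(\phi)$ is the least eigenvalue of the drift information along $\phi$. No drift estimator improves on \eqref{informal} in the local minimax sense, even with continuous observation.

Without jumps, a fixed drift error has probability exponentially small in $\ve^{-2}$; see Kutoyants \cite{K}. Deviations of threshold estimators of volatility were studied by Mancini \cite{M} and by Djellout and Jiang \cite{DJ}, without the small noise scaling. Efficiency for moderate and large deviations was developed by Ermakov \cite{E1,E2} and by Puhalskii and Spokoiny \cite{PS}, and our lower bounds start from the usual two-point argument.

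The scale $\Lambda$ for Weibull-type tails, and the constant $\bar\gamma$ below, were found by Imkeller, Pavlyukevich and Wetzel \cite{IPW} for exit times under additive noise of fixed intensity. Lemmas \ref{L:up} and \ref{L:low} adapt their idea. Impulse control appears in the small noise rate function of Anugu, Athreya and Borkar \cite{AAB}. The closest statistical phenomenon that we know is in \cite{HY}, where one long gap in an exogenous sampling scheme sets the large deviation speed of the Hayashi--Yoshida estimator. We borrow the comparison with an ideal contrast from \cite{SWS} and the use of Sobolev's inequality from \cite{Y}. To our knowledge, \eqref{informal} and its optimality are new.

Section 2 contains the notation and assumptions, and Section 3 the theorems and examples. Section 4 tabulates the exponent for the Ornstein--Uhlenbeck process. The lemmas are stated in Section 5, and the proofs are given in Section 6.

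\section{Assumptions and notations}

\subsection{Notations}

\begin{itemize}
\item Limits are taken as $n\to\infty$, with $\ve$ and $\lambda$ depending on $n$. The letter $C$ denotes constants that do not depend on $n$. We write $\Delta_kX=X_{t_k}-X_{t_{k-1}}$, and $N$ is the number of jumps in $[0,1]$.
\item For vectors $g,v$ and a matrix $I$, we write $g[v]=g^\top v$, $g^{\otimes2}=gg^\top$ and $I[v^{\otimes2}]=v^\top Iv$.
\item We fix $\theta_0=(\sigma_0,\mu_0)\in\Theta_1\times\Theta_2$. The path $\phi^0$ solves $\dot\phi=a(\phi,\mu_0)$ with initial value $x_0$.
\item For a measurable path $\phi:[0,1]\to\mathbb R$, put $I_j(\phi)=\int_0^1G_j(\phi_t)^{\otimes2}dt$, where
\[
G_1(x)=\sqrt2\,\frac{\partial_\sigma b(x,\sigma_0)}{b(x,\sigma_0)},\qquad G_2(x)=\frac{\partial_\mu a(x,\mu_0)}{b(x,\sigma_0)} .
\]
The least eigenvalue of $I_j(\phi)$ is $\iota_j(\phi)$.
\item We put $\dist(\phi,\psi)=\int_0^11\wedge|\phi_t-\psi_t|\,dt$ and $\bar\phi_t=\phi_{\lfloor nt\rfloor/n}$. Along the observed path we write $\wh I_j=I_j(\bar X)$ and $\hat\iota_j=\iota_j(\bar X)$.
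\end{itemize}

\subsection{Assumption}

\begin{description}
\item[A1] The functions $a$ and $b$ are $C^3$ in the parameter, up to the boundary. They and these derivatives are bounded and Lipschitz in $x$, uniformly in the parameter. The function $c$ is bounded and Lipschitz, and $\inf b>0$, $\inf c>0$. The prior densities $\pi_j$ are continuous and positive on $\overline\Theta_j$.

\item[A2] For all $x,\mu,\mu'$,
\[
C^{-1}\big|\partial_\mu a(x,\mu_0)[\mu-\mu']\big|\le|a(x,\mu)-a(x,\mu')|\le C\big|\partial_\mu a(x,\mu_0)[\mu-\mu']\big| .
\]
The same holds for $b$ and $\sigma$.

\item[A3] $\iota_1(\phi^0)>0$ and $\iota_2(\phi^0)>0$.

\item[A4] Either $H(v)=v^\beta$ with $\beta>0$, or $H(v)=(\log v)^2$, in which case we put $\beta=0$. For each sign, either $\PP(\pm V_1>0)=0$, or
\[
-\log f(\pm v)/H(v)\to\gamma_\pm\in(0,\infty)\qquad(v\to\infty).
\]
In the second case we call the sign \emph{available}.
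\end{description}
The last assumption involves the scale
\[
\Lambda=H(1/\ve)\quad(\beta\le1),\qquad \Lambda=\ve^{-1}L^{1-1/\beta}\quad(\beta>1),\qquad\text{where } L=\log\frac1{\ve\lambda}.
\]
\begin{description}
\item[A5] We have $\lambda\ge1$, $1/(n\ve^2)=O(1)$, and $\ve\lambda^{1+\delta_0}\to0$ for some $\delta_0>0$. The threshold exponent $\rho<1/2$ satisfies $\lambda+\sqrt\Lambda=O(n^{2\rho-1/2})$.
\end{description}

\begin{rem}
The first sentence of A5 holds in the scheme of \cite{SWS}, and it implies the second for every $\rho$ close enough to $1/2$. Condition A2 holds for coefficients that are affine in the parameter. More generally it holds for $a(x,\mu)=F(x,g(x)[\mu])$ with $\partial_2F$ between two positive constants. Section 3.1 explains how to dispense with A2 and with the boundedness of $a$.
\end{rem}

A \emph{steered path} is the solution of
\[
\phi_t=x_0+\int_0^ta(\phi_s,\mu_0)\,ds+\sum_{i:\,s_i\le t}y_i ,
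\]
for finitely many times $0<s_1<\dots<s_m<1$ and \emph{displacements} $y_i\ne0$ of available sign. Its \emph{cost} is $S(\phi)=\sum_ip(\phi_{s_i-},y_i)$. With $\pm$ denoting the sign of $y$, the price $p$ is
\begin{equation}\label{price}
p(x,y)=\begin{cases}\gamma_\pm\,|y/c(x)|^\beta,&\beta\le1,\\[1mm]
\bar\gamma_\pm\big|\int_x^{x+y}dz/c(z)\big|,&\beta>1,\end{cases}
\qquad\quad\bar\gamma_\pm=\min_{v>0}\frac{1+\gamma_\pm v^\beta}{v}.
\end{equation}
The path $\phi^0$ is steered and has cost zero. By A1, $I_j$ and $\iota_j$ are Lipschitz for $\dist$. Gronwall's inequality therefore gives
\begin{equation}\label{lip}
|\iota_j(\phi)-\iota_j(\phi^0)|\le C\dist(\phi,\phi^0)\le C\Big(1\wedge\sum_i|y_i|\Big)\le CS(\phi).
\end{equation}

\section{Main results}

\subsection{Main theorem}

We recall the estimator of \cite{SWS}. Fix $v_0>0$, and let $\one_k$ be the indicator of $\{|\Delta_kX|<\ve v_0n^{-\rho}\}$. If all jumps are positive, the absolute value may be omitted. The contrast functions are
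\begin{align*}
\Psi^{(0)}(\mu)&=-\frac n{2\ve^2}\sum_{k=1}^n\big(\Delta_kX-\tfrac1na(X_{t_{k-1}},\mu)\big)^2\one_k,\\
\Psi^{(1)}(\sigma,\mu)&=-\frac12\sum_{k=1}^n\bigg\{\frac{n\big(\Delta_kX-\frac1na(X_{t_{k-1}},\mu)\big)^2}{\ve^2b^2(X_{t_{k-1}},\sigma)}+\log b^2(X_{t_{k-1}},\sigma)\bigg\}\one_k .
\end{align*}
The estimators $\wh\mu^{(0)}$, $\wh\sigma$ and $\wh\mu$ are, in this order, the means of the densities proportional to
\[
e^{\Psi^{(0)}(\mu)}\pi_2(\mu),\qquad e^{\Psi^{(1)}(\sigma,\wh\mu^{(0)})}\pi_1(\sigma),\qquad e^{\Psi^{(1)}(\wh\sigma,\mu)}\pi_2(\mu).
\]
In \cite{SWS} there is a further contrast for the jump parameters, which for positive jumps may require a smaller $\rho$ than A5 allows. It does not enter $\wh\sigma$ or $\wh\mu$, so it can keep its own threshold.

We call a sequence $r=r_n$ \emph{admissible with ratio} $\ell\in[0,\infty]$ if
\[
r\to\infty,\qquad\ve r\to0,\qquad r=O(n^{2\rho-1/2}),\qquad\Lambda/r^2\to\ell .
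\]
By A5, every ratio $\ell>0$ occurs. With the infimum taken over steered paths, define
\[
R_j(\ell)=\inf_\phi\Big\{\ell S(\phi)+\tfrac12\iota_j(\phi)\Big\}\quad(\ell<\infty),\qquad R_j(\infty)=\tfrac12\iota_j(\phi^0).
\]

\begin{thm}\label{T1}
Assume A1--A5. Let $r$ be admissible with ratio $\ell$, and let $\theta_n=(\sigma_n,\mu_n)\to\theta_0$. Put $U_1=\sqrt n(\wh\sigma-\sigma_n)$ and $U_2=\ve^{-1}(\wh\mu-\mu_n)$. Then
\[
\frac1{r^2}\log\PP_{\theta_n}(|U_j|>r)\longrightarrow-R_j(\ell),\qquad j=1,2.
\]
The exponent $R_j(\ell)$ equals the exponent $\iota_j(\phi^0)/2$ of the normal limit if and only if
\[
\ell\ge\ell_j:=\sup_{\phi\ne\phi^0}\frac{(\iota_j(\phi^0)-\iota_j(\phi))_+}{2S(\phi)},
\]
and $\ell_j$ is finite.
\end{thm}

Thus, if some steered path has $\iota_j(\phi)<\iota_j(\phi^0)$, the Gaussian zone ends exactly at $r\sim(\Lambda/\ell_j)^{1/2}$.

The next two theorems show that, for the drift, the loss cannot be avoided. In both, $T_n$ is an arbitrary estimator of $\mu$. It may use the whole paths of $X$ and $J$, as well as $\sigma_0$, $c$, $f$ and $\lambda$.

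\begin{thm}\label{T2}
Assume A1 and A3--A5, and let $r$ be admissible with ratio $\ell$. Then
\[
\liminf\frac1{r^2}\log\sup_{|\mu-\mu_0|\le2\ve r}\PP_{(\sigma_0,\mu)}\big(|T_n-\mu|>\ve r\big)\ge-R_2(\ell).
\]
Under A2, the estimator $\wh\mu$ attains this bound, for all admissible sequences simultaneously.
\end{thm}

The cost of making the drift information singular is
\[
S^*=\lim_{q\downarrow0}\,\inf\{S(\phi):\iota_2(\phi)<q\}.
\]
By \eqref{lip}, $S^*\in(0,\infty]$.

\begin{thm}\label{T3}
Assume A1--A5 with $\beta=1$. Let $\delta_n/\sqrt\ve\to\infty$, and suppose that $\{|\mu-\mu_0|\le2\delta_n\}\subset\Theta_2$. A constant $\delta_n$ is allowed. Then:
\begin{itemize}
\item[(i)] $\limsup\,\ve\log\PP_{\theta_n}(|\wh\mu-\mu_n|>\delta_n)\le-S^*$ whenever $\theta_n\to\theta_0$;
\item[(ii)] $\liminf\,\ve\log\sup_{|\mu-\mu_0|\le2\delta_n}\PP_{(\sigma_0,\mu)}(|T_n-\mu|>\delta_n)\ge-S^*$ for every $T_n$.
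\end{itemize}
In particular, if $S^*<\infty$ and $\sqrt\ve\ll\delta_n\ll1$, the local minimax error probability is $\exp\{-(S^*+o(1))/\ve\}$, whatever the size of $\delta_n$, and $\wh\mu$ attains it.
\end{thm}

\begin{rem}
The case $S^*<\infty$ is common. Let $\beta=1$ and $d_2\ge2$, and suppose that the sign opposite to $a(x_0,\mu_0)$ is available, with constant $\gamma$. Return the path to $x_0$ at the times $i/m$, and let $m\to\infty$. The information tends to a matrix of rank at most one, so $S^*\le\gamma|a(x_0,\mu_0)|/c(x_0)$. In every such model the speed $\ve^{-2}$ is unattainable in the minimax sense.
\end{rem}

\begin{rem}
Normalizing by the information along the observed path restores the Gaussian bound. For every ratio $\ell$ and every $q>0$, Lemmas \ref{L:mart}(3) and \ref{L:lin} give
\[
\PP_{\theta_n}\big(\wh I_j[U_j^{\otimes2}]>r^2,\ \hat\iota_j\ge q\big)\le e^{-r^2/2+o(r^2)} .
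\]
\end{rem}

\begin{rem}\label{R:ext}
Two extensions are proved in Section 6.4.
\begin{itemize}
\item[(a)] \emph{Unbounded drift.} Let $\beta>0$, and drop from A1 the boundedness of $a$ and its derivatives. Then Theorems \ref{T1} and \ref{T2} remain true for $\ell>0$, and Theorem \ref{T3} remains true.
\item[(b)] \emph{General parametrizations.} Define the identifiability index of a path by
\[
\chi(\phi)=\inf_{\theta\ne\theta_0}\int_0^1\frac{|a(\phi_t,\mu)-a(\phi_t,\mu_0)|^2+|b(\phi_t,\sigma)-b(\phi_t,\sigma_0)|^2}{|\theta-\theta_0|^2}\,dt .
\]
Suppose that $\inf\{\chi(\phi):S(\phi)\le K\}>0$. This holds for some $K>0$ as soon as $\chi(\phi^0)>0$. Then the limit in Theorem \ref{T1}, with $\theta_n=\theta_0$, holds without A2 whenever $R_j(\ell)<\ell K$.
\end{itemize}
\end{rem}

We do not prove a minimax bound for $\sigma$, and we do not study the tails of estimators of the jump parameters.

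\subsection{Examples}

\subsubsection{Jump distributions}

All the families named in \cite{SWS} satisfy A4.
\begin{center}
\begin{tabular}{lcll}
\hline
Distribution&$\beta$&Constant in \eqref{price}&$\Lambda$\\
\hline
Normal, variance $\alpha_2$&$2$&$\bar\gamma_\pm=(2/\alpha_2)^{1/2}$&$\ve^{-1}L^{1/2}$\\
Gamma, scale $\alpha_1$&$1$&$\gamma_+=1/\alpha_1$&$\ve^{-1}$\\
Inverse Gaussian, mean $\alpha_1$, shape $\alpha_2$&$1$&$\gamma_+=\alpha_2/(2\alpha_1^2)$&$\ve^{-1}$\\
Weibull, scale $\alpha_1$, shape $\beta\le1$&$\beta$&$\gamma_+=\alpha_1^{-\beta}$&$\ve^{-\beta}$\\
Log-normal, log-variance $\alpha_2$&$0$&$\gamma_+=1/(2\alpha_2)$&$\log^2(1/\ve)$\\
\hline
\end{tabular}
\end{center}
Weibull laws with shape $\beta>1$ fall under the second line of \eqref{price}.

\subsubsection{Ornstein--Uhlenbeck process}

Let $a=-\mu x$, $b=\sigma$, $c=1$, $x_0>0$, $\Theta_2\subset(0,\infty)$ and $\beta\ge1$. We use Remark \ref{R:ext}(a). Put $I=I_2(\phi^0)=x_0^2(1-e^{-2\mu_0})/(2\mu_0\sigma_0^2)$.

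If all jumps are positive, every steered path lies above $\phi^0$, and $R_2\equiv I/2$. Suppose instead that negative jumps are available. Put $A=\gamma_-x_0$ if $\beta=1$, and $A=\bar\gamma_-x_0$ if $\beta>1$. Then
\begin{equation}\label{OU}
R_2(\ell)=I\Big(w-\frac{w^2}2\Big),\qquad w=\min\Big(1,\frac{\ell A}I\Big).
\end{equation}

The upper bound in \eqref{OU} comes from the single displacement $-(1-w)x_0$ at a time $s\downarrow0$. For the lower bound, put
\[
g(s)=\frac w{\sigma_0^2}\int_s^1\phi_t^0e^{-\mu_0(t-s)}dt=\frac{wx_0e^{-\mu_0}}{\mu_0\sigma_0^2}\sinh(\mu_0(1-s)).
\]
Then $0\le g(s)\le g(0)=wI/x_0\le\ell A/x_0$. Integrating the inequality $\phi^2\ge2w\phi\phi^0-(w\phi^0)^2$ gives
\[
\tfrac12\iota_2(\phi)\ge I(w-w^2/2)+\sum_ig(s_i)y_i\ge I(w-w^2/2)-\ell S(\phi),
\]
which proves \eqref{OU}.

For $\beta=1$, \eqref{OU} and \eqref{Sstar} below give $S^*=\gamma_-x_0$ for every $\mu_0$. By compactness, Theorem \ref{T3}(i) is then uniform on the ball in (ii). Hence the minimax probability of a \emph{fixed} small error is also $\exp\{-(\gamma_-x_0+o(1))/\ve\}$.

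\section{Numerical result}

This section evaluates \eqref{OU}; it does not report a simulation. Measure the error in asymptotic standard deviations, $z=r\sqrt I$, and put $z_c=\sqrt{A\Lambda}$. For $z\to\infty$ with $z=O(z_c)$, Theorem \ref{T1} reads
\[
-\log\PP\big(\sqrt I\,|U_2|>z\big)\sim\begin{cases}z^2/2,&z\le z_c,\\ z_c^2-z_c^4/(2z^2),&z\ge z_c.\end{cases}
\]
The exponent is convex up to $z_c$, then concave, and it saturates at $z_c^2$.
\begin{center}
\begin{tabular}{lccccc}
\hline
$z/z_c$&1&1.5&2&3&5\\
\hline
Gaussian exponent, divided by $z_c^2$&0.500&1.125&2.000&4.500&12.500\\
True exponent, divided by $z_c^2$&0.500&0.778&0.875&0.944&0.980\\
\hline
\end{tabular}
\end{center}
The experiment of \cite{SWS} uses $x_0=1$ and inverse Gaussian jumps with parameters $(1.2,0.5)$. These jumps point away from the origin, so $R_2\equiv I/2$. If their sign is reversed, the normal limit is unchanged, but $z_c\approx0.417\,\ve^{-1/2}$. This is about $4.2$ standard deviations at $\ve=0.01$. These figures describe only the leading logarithmic order.

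\section{Lemma}

From now on A1--A5 hold, $r$ is admissible with ratio $\ell$, and $\PP=\PP_{\theta_n}$ with $\theta_n\to\theta_0$. We write $\PP_J$ and $\EE_J$ for probability and expectation given the whole process $J$. Under $\PP_J$, $W$ is still a Brownian motion.

Events $E_n$ are \emph{negligible} if $r^{-2}\log\PP(E_n)\to-\infty$. We write $\xi_n=o_e(u_n)$ if $\{|\xi_n|>\eta u_n\}$ is negligible for every $\eta>0$. We write $\xi_n=O_e(u_n)$ if
\[
\lim_{K\to\infty}\limsup_nr^{-2}\log\PP(|\xi_n|>Ku_n)=-\infty .
\]
These symbols obey the same rules for sums and products as $o_p$ and $O_p$.

Put $Z_k=\sqrt n\Delta_kW$, $\zeta_k^{(1)}=(Z_k^2-1)/\sqrt2$ and $\zeta_k^{(2)}=Z_k$. For a nonrandom function $F$, which may depend on $n$ and $k$, put
\[
M_j(F)=\frac1{\sqrt n}\sum_kF(X_{t_{k-1}})\zeta_k^{(j)},\qquad\|F\|_n^2=\frac1n\sum_k|F(X_{t_{k-1}})|^2,\qquad D_j=M_j(G_j).
\]

The first four lemmas linearize the estimator outside negligible events. They do not require $X$ to be close to $\phi^0$.

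\begin{lem}\label{L:mart}
Fix $x,q>0$. The terms $o(r^2)$ below are nonrandom.
\begin{itemize}
\item[(1)] If $F$ is real and $|F|\le C$, then $\EE_J\exp\{rM_j(F)-r^2\|F\|_n^2/2\}\le e^{o(r^2)}$. Consequently
\[
\PP_J\big(|M_j(F)|>xr,\ \|F\|_n^2\le q\big)\le e^{-r^2x^2/(2q)+o(r^2)} .
\]
\item[(2)] If $F_\theta$ and $\partial_\theta F_\theta$ are bounded by $C$, then $\sup_\theta|M_j(F_\theta)|=O_e(r)$. If $\partial^2_\theta F_\theta$ is also bounded by $C$, and $\xi_n=o_e(1)$, then
\[
\sup\{|M_j(F_\theta)|:\|F_\theta\|_n\le\xi_n\}=o_e(r).
\]
\item[(3)] $\PP_J\big(\hat\iota_j\ge q,\ \wh I_j^{-1}[D_j^{\otimes2}]\ge x^2r^2\big)\le e^{-r^2x^2/2+o(r^2)}$.
\end{itemize}
\end{lem}

\begin{lem}\label{L:filter}
Put
\[
\tilde Z_k=\frac{\sqrt n\,\{\Delta_kX-a(X_{t_{k-1}},\mu_n)/n\}}{\ve\, b(X_{t_{k-1}},\sigma_n)},\qquad
Y_k=|\tilde Z_k\one_k-Z_k|+|\tilde Z_k^2\one_k-Z_k^2|+1-\one_k .
\]
Then $\sum_kY_k=o_e(r\sqrt n)$ and $\dist(X,\bar X)=o_e(1)$.
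\end{lem}

\begin{lem}\label{L:lap}
Let $(j,s,\vartheta_n)$ be $(1,\sqrt n,\sigma_n)$ or $(2,\ve^{-1},\mu_n)$. Let $\hat h$ be the mean of the density proportional to $e^{\HH(h)}\pi_j(\vartheta_n+h)$ on $\overline\Theta_j-\vartheta_n$. Suppose that, uniformly in $h$,
\begin{equation}\label{field}
\begin{gathered}
\HH(h)=s\mathcal M(h)-\tfrac12s^2Q(h)+s|h|\,o_e(r),\\
\mathcal M(h)=|h|\,O_e(r),\qquad C^{-1}\wh I_j[h^{\otimes2}]\le Q(h)\le C\wh I_j[h^{\otimes2}].
\end{gathered}
\end{equation}
\begin{itemize}
\item[(1)] Suppose that $\sup\{|\mathcal M(h)|:Q(h)\le\xi_n\}=o_e(r)$ whenever $\xi_n=o_e(1)$. Then $\wh I_j[\hat h^{\otimes2}]=o_e(r/s)$.
\item[(2)] Suppose that, for each $K$ and uniformly on $|h|\le Kr/s$,
\[
\mathcal M(h)=D_j[h]+|h|\,o_e(r),\qquad Q(h)=\wh I_j[h^{\otimes2}]+|h|^2o_e(1).
\]
Then $s\hat h=\wh I_j^{-1}D_j+o_e(r)$ on $\{\hat\iota_j\ge q\}$, for each $q>0$.
\end{itemize}
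\end{lem}

\begin{lem}\label{L:lin}
For $j=1,2$ and each $q>0$, we have $U_j=\wh I_j^{-1}D_j+o_e(r)$ on $\{\hat\iota_j\ge q\}$.
\end{lem}

The expansion of $U_2$ thus needs no lower bound on $\hat\iota_1$, nor that of $U_1$ on $\hat\iota_2$, although the estimators are plugged into each other.

The last three lemmas describe where the jumps can take the path. Put
\[
B_t=\ve\int_0^tb(X_s,\sigma_n)\,dW_s+\int_0^t\{a(X_s,\mu_n)-a(X_s,\mu_0)\}\,ds .
\]
For fixed $\kappa>0$ and large $n$, the exponential martingale inequality gives
\begin{equation}\label{B}
\PP_J(\|B\|_\infty>\kappa)\le2e^{-\kappa^2/(C\ve^2)} .
\end{equation}
If $\mu_n=\mu_0$, this holds for all $\kappa$ and $n$. Since $\ve r\to0$, we have $\|B\|_\infty=o_e(1)$.

\begin{lem}\label{L:up}
There is a random steered path $\Phi$ with $\|X-\Phi\|_\infty=o_e(1)$. If $\ell>0$, it can be chosen so that $S(\Phi)\le\Gamma+o_e(1)$, where $\Gamma\ge0$ is a function of $J$ and
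\[
\limsup\Lambda^{-1}\log\PP(\Gamma\ge K)\le-K\qquad\text{for all }K\ge0 .
\]
\end{lem}

\begin{lem}\label{L:low}
Let $\phi$ be a steered path and $\eta>0$. There are $\kappa>0$ and events $E_n\in\sigma(J)$ such that, for large $n$,
\[
\PP(E_n)\ge e^{-\Lambda(S(\phi)+\eta)},\qquad\dist(X,\phi)\le\eta\ \text{ on }E_n\cap\{\|B\|_\infty\le\kappa\}.
\]
If $\phi=\phi^0$, then $\PP(E_n)\to1$.
\end{lem}

\begin{lem}\label{L:fine}
Let $\beta=1$, $\theta_n=\theta_0$ and $\omega=\ve^{2/3}$. Let $\phi=\phi^{(n)}$ be steered paths of bounded cost. There are events $E_n\in\sigma(J)$ such that
\[
\PP(E_n)\ge e^{-(S(\phi)+o(1))/\ve},\qquad\int_0^11\wedge|X_t-\phi_t|^2dt\le C\omega^2\ \text{ on }E_n\cap\{\|B\|_\infty\le\omega\}.
\]
\end{lem}

\section{Proof}

\subsection{Proof of Main Theorems}

\begin{proof}[Proof of Theorem \ref{T1}]
The assertions on $\ell_j$ follow from the definition of $R_j$ and from \eqref{lip}. We drop the index $j$ and write $R=R_j(\ell)$.

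\emph{Upper bound.} We first show that, for all $E_n\in\sigma(J)$ and $q\in\mathbb R$,
\begin{equation}\label{basic}
\limsup r^{-2}\log\PP(|U|>r,\ \hat\iota\ge q,\ E_n)\le-\frac q2+\limsup r^{-2}\log\PP(E_n).
\end{equation}
This is trivial for $q\le0$. Let $q>0$ and $\eta\in(0,1)$. By Lemma \ref{L:lin}, outside a negligible event the conditions $|U|>r$ and $\hat\iota\ge q$ imply
\[
\wh I^{-1}[D^{\otimes2}]\ge q|\wh I^{-1}D|^2\ge q(1-\eta)^2r^2 .
\]
Apply Lemma \ref{L:mart}(3) given $J$, and let $\eta\downarrow0$. This proves \eqref{basic}.

By Lemmas \ref{L:filter} and \ref{L:up}, $\hat\iota=\iota(\Phi)+o_e(1)$. If $\ell=0$, then $\iota(\Phi)\ge2R$. If $\ell=\infty$, then $\Gamma=o_e(1)$, and so $\iota(\Phi)=2R+o_e(1)$ by \eqref{lip}. In both cases the bound follows from \eqref{basic}, with $q=2R-\eta$ and $E_n$ the whole space.

Let $0<\ell<\infty$. The event $\{\Gamma>R/\ell\}$ has probability at most $e^{-r^2R+o(r^2)}$. Cover its complement by the events $\{i\eta\le\Gamma<(i+1)\eta\}$, $0\le i\le R/(\ell\eta)$. On the $i$th of them, outside a negligible event, $S(\Phi)\le(i+2)\eta$, and hence
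\[
\hat\iota\ge q_i:=2R-2\ell(i+2)\eta-\eta .
\]
For this piece the right side of \eqref{basic} is at most $-q_i/2-\ell i\eta=-R+2\ell\eta+\eta/2$. Let $\eta\downarrow0$.

\emph{Lower bound.} Fix $\eta>0$. If $\ell=\infty$, take $\phi=\phi^0$ and omit below the terms that contain $\ell$. Otherwise choose $\phi$ with
\[
\ell S(\phi)+\iota(\phi)/2\le R+\eta,\qquad\iota(\phi)>0 .
\]
The second requirement can be met. If a nearly optimal path has $\iota=0$, shrink its displacements continuously to zero, one at a time and beginning with the last. The cost does not increase, while $\iota$ moves continuously to $\iota(\phi^0)>0$. We stop when $\iota$ is small and positive.

Write $\iota=\iota(\phi)$, and let $\mathbf e$ be a corresponding unit eigenvector. The sum $D^\phi=n^{-1/2}\sum_kG(\phi_{t_{k-1}})\zeta_k$ is independent of $J$. Since $r/\sqrt n\to0$,
\[
r^{-2}\log\EE\exp(rD^\phi[w])\to\tfrac12I(\phi)[w^{\otimes2}]\qquad\text{for all }w .
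\]
By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, $D^\phi/r$ satisfies the large deviation principle with speed $r^2$ and rate $I(\phi)^{-1}[y^{\otimes2}]/2$. Let
\[
E_n'=\{|D^\phi/r-(1+2\eta)\iota\mathbf e|<\eta\iota\},
\]
and let $E_n$ be the event of Lemma \ref{L:low} for a tolerance $\eta'\le\eta$. By independence,
\begin{equation}\label{both}
\liminf r^{-2}\log\PP(E_n\cap E_n')\ge-\ell(S(\phi)+\eta)-(1+2\eta)^2\iota/2 .
\end{equation}

On $E_n'$ we have $|I(\phi)^{-1}D^\phi|\ge(1+\eta)r$ and $|D^\phi|\le Cr$. On $E_n$, outside a negligible event, $\dist(\bar X,\bar\phi)\le3\eta'$, and therefore $|\wh I-I(\phi)|\le C\eta'$. Lemma \ref{L:mart}(1), applied to the coordinates of $G-G(\phi_{t_{k-1}})$, gives
\[
\PP\big(|D-D^\phi|>\eta'^{1/4}r,\ \dist(\bar X,\bar\phi)\le3\eta'\big)\le\exp\{-r^2/(C\sqrt{\eta'})+o(r^2)\}.
\]
For small $\eta'$ this is exponentially smaller than the probability in \eqref{both}. On the remaining part of $E_n\cap E_n'$, again for small $\eta'$, we have $\hat\iota\ge\iota/2$ and $|\wh I^{-1}D|\ge(1+\eta/2)r$. There Lemma \ref{L:lin} gives $|U|>r$ outside a negligible event. Let $\eta\downarrow0$ in \eqref{both}.
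\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We work under $\PP=\PP_{\theta_0}$. For two values $\mu^\pm$, put
\[
h_t^\pm=\frac{a(X_t,\mu^\pm)-a(X_t,\mu_0)}{\ve\, b(X_t,\sigma_0)},\qquad
\mathcal L^\pm=\exp\Big(\int_0^1h^\pm dW-\frac12\int_0^1(h^\pm)^2dt\Big).
\]
By Girsanov's theorem, $\mathcal L^\pm$ is the density of the law of $(X,J)$ under $(\sigma_0,\mu^\pm)$. If $|\mu^+-\mu^-|>2\delta$, then $T_n$ cannot be within $\delta$ of both points. Hence
\begin{equation}\label{two}
\sum_\pm\PP_{(\sigma_0,\mu^\pm)}(|T_n-\mu^\pm|>\delta)\ge\EE\min(\mathcal L^+,\mathcal L^-).
\end{equation}

Let $\phi$ be any steered path, with $\phi=\phi^0$ if $\ell=\infty$, and let $\mathbf e$ be a unit eigenvector for $\iota_2(\phi)$. For $\eta\in(0,1)$ take $\delta=\ve r$ and $\mu^\pm=\mu_0\pm(1+\eta)\ve r\mathbf e$. Then $h_t^\pm=\pm(1+\eta)rG_2(X_t)[\mathbf e]+o(r)$ uniformly.

Let $E_n$ be as in Lemma \ref{L:low}. On $E_n$, the event
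\[
\Big\{\dist(X,\phi)\le\eta,\ \max_\pm\Big|\int_0^1h^\pm dW\Big|\le r^{3/2}\Big\}
\]
has $\PP_J$-probability at least $1/2$ for large $n$, by \eqref{B} and Chebyshev's inequality. So the right side of \eqref{two} is at least
\[
\tfrac12\PP(E_n)\exp\big\{-\tfrac12(1+\eta)^2r^2(\iota_2(\phi)+C\eta)-o(r^2)\big\}.
\]
Let $\eta\downarrow0$ and optimize over $\phi$. The bound is attained by $\wh\mu$ because Theorem \ref{T1} holds along every sequence $\theta_n\to\theta_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Put $S_q=\inf\{S(\phi):\iota_2(\phi)<q\}$, which increases to $S^*$ as $q\downarrow0$. We have
\[
\min\{S_q,\,q/(2\ell)\}\le R_2(\ell)/\ell\le S_q+q/(2\ell),
\]
and therefore
\begin{equation}\label{Sstar}
\lim_{\ell\downarrow0}R_2(\ell)/\ell=S^* .
\end{equation}

(i) The sequence $r=(\ell\ve)^{-1/2}$ is admissible with ratio $\ell$, and $\ve r\le\delta_n$ for large $n$. By Theorem \ref{T1}, the upper limit in (i) is at most $-R_2(\ell)/\ell$. Now use \eqref{Sstar}.

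(ii) We may assume that $S^*<\infty$. Choose $\phi=\phi^{(n)}$ with $S(\phi)\le S^*+\ve$ and $\iota_2(\phi)<\omega^2$, and let $\mathbf e$ be a corresponding unit eigenvector. Use \eqref{two} with $\delta=\delta_n$ and $\mu^\pm=\mu_0\pm2\delta_n\mathbf e$.

Let $E_n$ be as in Lemma \ref{L:fine}. On $E_n\cap\{\|B\|_\infty\le\omega\}$, A2 gives
\[
\int_0^1(h^\pm)^2dt\le\frac C{\ve^2}\int_0^1\big(G_2(X_t)[\mathbf e]\big)^2dt\le\frac{C\omega^2}{\ve^2}=\frac C\omega .
\]
By \eqref{B}, $\PP_J(\|B\|_\infty>\omega)\le2e^{-1/(C\omega)}$. The exponential martingale inequality gives a bound of the same form for $\PP_J\big(|\int h^\pm dW|>1/\omega,\ \int(h^\pm)^2dt\le C/\omega\big)$. Hence the right side of \eqref{two} is at least $\frac12\PP(E_n)e^{-C/\omega}$ for large $n$. Since $1/\omega=o(1/\ve)$, (ii) follows.
\end{proof}

\subsection{Proof of Lemmas \ref{L:mart}--\ref{L:lin}}

\begin{proof}[Proof of Lemma \ref{L:mart}]
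(1) For small $t$ we have $\log\EE e^{t\zeta_k^{(j)}}\le t^2/2+C|t|^3$. Take $t=rF(X_{t_{k-1}})/\sqrt n$ and condition successively. The total error is $Cr^3/\sqrt n=o(r^2)$. For the tail bound, apply this to $\pm(x/q)F$.

(2) By (1), $\EE e^{r|M_j(F)|}\le e^{Cr^2}$ for bounded $F$. Since $y^{r^2}\le(r/e)^{r^2}e^{ry}$ for $y\ge0$, the $L^{r^2}$ norm of $M_j(F)$ is at most $Cr$. For a fixed $p>d_1+d_2$, Sobolev's inequality gives
\[
\sup_\theta|M_j(F_\theta)|^p\le C\int\big(|M_j(F_\theta)|^p+|M_j(\partial_\theta F_\theta)|^p\big)d\theta .
\]
By Minkowski's inequality the supremum also has $L^{r^2}$ norm at most $Cr$. So it exceeds $Kr$ with probability at most $(C/K)^{r^2}$.

For the second assertion, fix $\eta>0$ and a finite $\eta$-net of the parameter set. Suppose that $\xi_n\le\eta$ and $\sup_\theta|M_j(\partial_\theta F_\theta)|\le r/\sqrt\eta$. If $\|F_\theta\|_n\le\xi_n$ and $|M_j(F_\theta)|>2\sqrt\eta\,r$, then some net point $\theta'$ satisfies $\|F_{\theta'}\|_n\le C\eta$ and $|M_j(F_{\theta'})|>\sqrt\eta\,r$. By (1), this has probability at most $e^{-r^2/(C\eta)+o(r^2)}$. Let $\eta\downarrow0$, and use the first assertion for $\partial_\theta F_\theta$.

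(3) We drop $j$. On the event in question put $w=x\wh I^{-1}D/(\wh I^{-1}[D^{\otimes2}])^{1/2}$. Then
\[
\wh I[w^{\otimes2}]=x^2,\qquad|w|\le x/\sqrt q,\qquad D[w]\ge x^2r,\qquad|D|\le CD[w].
\]
Fix a finite $\eta$-net of the ball of radius $x/\sqrt q$. For small $\eta$, the net point $w'$ nearest to $w$ satisfies
\[
rD[w']-\tfrac12r^2\wh I[w'^{\otimes2}]\ge r^2(x^2/2-C\eta).
\]
Apply (1) to $F=G[w']$, sum over the net, and let $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:filter}]
Put $u_n=n^{1/2-\rho}$. We use the Poisson bound
\begin{equation}\label{pois}
\PP(N\ge x)\le(e\lambda/x)^x,\qquad x>\lambda .
\end{equation}
For $x=\eta rn^{2\rho-1/2}$ we have $x\ge\eta r^2/C$ and $x/\lambda\to\infty$. Hence $Nu_n^2=o_e(r\sqrt n)$.

Let $\Xi_k=\sqrt n\sup_{t\in[t_{k-1},t_k]}|\int_{t_{k-1}}^tb(X_s,\sigma_n)dW_s|$. Let $\EE_k$ be expectation given $J$ and $(W_t)_{t\le t_{k-1}}$. Since $b$ is bounded, $\EE_ke^{\Xi_k^2/C}\le2$.

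Suppose that the $k$th interval contains no jump. Since $1/n\le C\ve/\sqrt n$, on that interval
\[
|X_t-X_{t_{k-1}}|\le C\ve n^{-1/2}(1+\Xi_k),\qquad|\tilde Z_k|\le C(1+\Xi_k).
\]
The Lipschitz conditions and Burkholder's inequality give $\EE_k|\tilde Z_k-Z_k|^4\le Cn^{-2}$. Also, $\one_k=0$ forces $\Xi_k\ge v_0u_n-C$. It follows that $\EE_kY_k^2\le C/n$, while $Y_k\le C(1+Z_k^2+\Xi_k^2)$. For a small fixed $\tau>0$, the Cauchy--Schwarz inequality yields
\[
\EE_ke^{\tau Y_k}\le1+\tau\EE_k[Y_ke^{\tau Y_k}]\le1+Cn^{-1/2}.
\]

If the interval contains a jump, then $|\tilde Z_k|\one_k\le C(u_n+\Xi_k)$ for either form of the filter. Hence $\EE_ke^{\tau Y_k}\le e^{Cu_n^2}$. Altogether,
\[
\EE_J\exp\Big(\tau\sum_kY_k\Big)\le\exp(C\sqrt n+CNu_n^2).
\]
Since $r\sqrt n\gg\sqrt n+r^2$, Markov's inequality gives the first claim.

Finally, $\dist(X,\bar X)\le N/n+C\ve n^{-3/2}\sum_k(1+\Xi_k)$ and $\EE e^{\sum_k\Xi_k}\le e^{Cn}$. This gives the second claim.
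\end{proof}

\begin{proof}[Proof of Lemma \ref{L:lap}]
By \eqref{field}, there is $\xi=O_e(r)$ such that $|\HH+s^2Q/2|\le\xi s|h|$ for all $h$.

(1) Wherever $\HH+s^2Q/4\ge0$, we have $Q\le C\xi/s=o_e(1)$. The hypothesis therefore gives
\[
\Sigma:=\sup_h\big(\HH+s^2Q/4\big)=o_e(rs).
\]
Integration over $|h|\le1/s$ shows that the normalizing constant is at least $C^{-1}s^{-d_j}e^{-\xi}$. So the set $\{Q>\eta r/s\}$ has mass at most $Cs^{d_j}e^{\xi+\Sigma-\eta rs/4}$. Outside a negligible event this is less than $e^{-\eta rs/8}$. As $Q$ is bounded, its mean is $o_e(r/s)$. Jensen's inequality for the convex function $\wh I_j[h^{\otimes2}]$ gives the claim.

(2) Put $u=sh/r$ and $g(u)=\HH(h)/r^2$. Let $g_0(u)=D_j[u]/r-\wh I_j[u^{\otimes2}]/2$. Its maximizer is $u^*=\wh I_j^{-1}D_j/r$, and $g_0(u^*)\ge0$.

Work on $\{\hat\iota_j\ge q,\ \xi+|D_j|\le K_1r\}$. There $|u^*|\le K_1/q$, and
\[
g(u)\le K_1|u|-q|u|^2/C\le-|u|\qquad(|u|\ge K)
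\]
for a constant $K\ge K_1/q+2$. Fix $\kappa>0$ and $0<\eta<\min(1,q\kappa^2/4)$. Outside a negligible event, $|g-g_0|\le\eta$ on $|u|\le K$.

Integration over $|u-u^*|\le1/r$ bounds the normalizing constant in the variable $u$ from below by $C^{-1}r^{-d_j}e^{r^2(g_0(u^*)-\eta)}$. Hence the mean of $|u-u^*|$ is at most
\[
\kappa+Cr^{d_j}e^{-r^2(q\kappa^2/2-2\eta)}+Cr^{d_j}e^{r^2\eta}\int_{|u|>K}|u|e^{-r^2|u|}du=\kappa+o(1).
\]
Since $\xi+|D_j|=O_e(r)$, we conclude by letting $K_1\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:lin}]
Write $A_\mu=a(\cdot,\mu)-a(\cdot,\mu_n)$, $b=b(\cdot,\sigma_n)$ and $w_\sigma=b(\cdot,\sigma)^{-2}$. Inside sums these are evaluated at $X_{t_{k-1}}$. Then
\[
\Psi^{(1)}(\sigma,\mu)=-\frac12\sum_k\Big\{w_\sigma\Big(b\tilde Z_k-\frac{A_\mu}{\ve\sqrt n}\Big)^2-\log w_\sigma\Big\}\one_k ,
\]
and $\Psi^{(0)}$ is the same expression with $w_\sigma=1$. Define $\tilde\Psi^{(i)}$ by replacing $\tilde Z_k$ with $Z_k$ and $\one_k$ with $1$. Since $1/(\ve\sqrt n)$ is bounded, Lemma \ref{L:filter} gives, uniformly in $\theta$,
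\[
\ve\sqrt n\,|\partial_\mu(\Psi^{(i)}-\tilde\Psi^{(i)})|+|\partial_\sigma(\Psi^{(1)}-\tilde\Psi^{(1)})|\le C\sum_kY_k=o_e(r\sqrt n).
\]
In each step below, $\HH(h)$ is the increment of the contrast from the true value of the parameter being estimated. Replacing $\Psi$ by $\tilde\Psi$ thus contributes only to the remainder in \eqref{field}. The bounds on $Q$ in \eqref{field} follow from A2, and the bound on $\mathcal M$ from Lemma \ref{L:mart}(2), applied to the gradient.

\emph{Initial estimator.} Here $s=\ve^{-1}$, $\mathcal M=M_2(bA_\mu)$ and $Q=\|A_\mu\|_n^2$. Lemma \ref{L:mart}(2) verifies the hypothesis of Lemma \ref{L:lap}(1). With A2 we obtain
\begin{equation}\label{init}
\|A_{\wh\mu^{(0)}}\|_n^2=o_e(\ve r).
\end{equation}

\emph{Diffusion parameter.} We have
\[
\partial_\sigma\tilde\Psi^{(1)}(\sigma,\mu)-\partial_\sigma\tilde\Psi^{(1)}(\sigma,\mu_n)=\ve^{-1}M_2(bA_\mu\partial_\sigma w_\sigma)+O(\ve^{-2}\|A_\mu\|_n^2).
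\]
At $\mu=\wh\mu^{(0)}$ this is $o_e(r/\ve)=o_e(r\sqrt n)$, uniformly in $\sigma$, by \eqref{init} and Lemma \ref{L:mart}(2). So \eqref{field} holds with $s=\sqrt n$ and
\[
\mathcal M=M_1(F_\sigma),\qquad F_\sigma=\frac{1-b^2w_\sigma}{\sqrt2},\qquad Q=\frac1n\sum_k\{b^2w_\sigma-1-\log(b^2w_\sigma)\}.
\]
The quantities $Q$, $\|F_\sigma\|_n^2$ and $\|b(\cdot,\sigma)-b\|_n^2$ agree up to constant factors. Hence Lemma \ref{L:lap}(1) applies, and
\begin{equation}\label{pred}
\|b(\cdot,\wh\sigma)-b\|_n=o_e(1).
\end{equation}

On $|h|\le Kr/\sqrt n$ we have $\partial_\sigma F_\sigma-G_1\to0$ uniformly, and $Q=\wh I_1[h^{\otimes2}]+o(|h|^2)$. Lemma \ref{L:mart}(2), applied to $\partial_\sigma F_\sigma-G_1$, gives $\mathcal M=D_1[h]+|h|o_e(r)$. Lemma \ref{L:lap}(2) now proves the claim for $U_1$.

\emph{Drift parameter.} Here $s=\ve^{-1}$, and $\mathcal M=M_2(bw_\sigma A_\mu)$ and $Q=\|w_\sigma^{1/2}A_\mu\|_n^2$ are evaluated at $\sigma=\wh\sigma$. By \eqref{pred}, uniformly on $|h|\le K\ve r$,
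\[
\|bw_{\wh\sigma}\partial_\mu A_\mu-G_2\|_n=o_e(1),\qquad Q=\wh I_2[h^{\otimes2}]+|h|^2o_e(1).
\]
Lemma \ref{L:mart}(2), applied to the family $bw_\sigma\partial_\mu A_\mu-G_2$, gives $\mathcal M=D_2[h]+|h|o_e(r)$. Lemma \ref{L:lap}(2) proves the claim for $U_2$.
\end{proof}

\subsection{Proof of Lemmas \ref{L:up}--\ref{L:fine}}

We write $\gamma(v)$ and $\bar\gamma(v)$ for the constants attached to the sign of $v$.

\begin{proof}[Proof of Lemma \ref{L:up}]
Select some of the jumps $\ve c(X_{t-})V_i$ of $X$, and let $\Phi$ be the steered path that has these displacements at the same times. By Gronwall's inequality,
\begin{equation}\label{gron}
\|X-\Phi\|_\infty\le C\Big(\|B\|_\infty+\ve\sum_{i\text{ not selected}}|V_i|\Big).
\end{equation}
If $\ell=0$, we select all jumps and are done. Let $\ell>0$, so that $r^2=O(\Lambda)$. In each case below we show that
\begin{equation}\label{mgf}
\log\EE e^{(1-\eta)\Lambda\Gamma}=o(\Lambda)\quad\text{for all }\eta\in(0,1),\qquad S(\Phi)\le(1+o_e(1))\Gamma .
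\end{equation}
The first relation gives the tail bound for $\Gamma$. In particular $\Gamma=O_e(1)$, so the second gives $S(\Phi)\le\Gamma+o_e(1)$.

\emph{Case $\beta\le1$.} Put $v_*=0$ if $\beta=1$. If $\beta<1$, put $v_*=\ve^{-\kappa}$, where $\kappa>0$ is so small that $\ve v_*(\lambda+\Lambda)\to0$. This is possible by A5, and \eqref{pois} then gives $\ve v_*N=o_e(1)$. Define
\[
\Gamma=\Lambda^{-1}\sum_{i\le N}\gamma(V_i)H(|V_i|)\one_{\{|V_i|>v_*\}} .
\]
The logarithm in \eqref{mgf} is at most $\lambda\EE[e^{(1-\eta)\gamma(V_1)H(|V_1|)};|V_1|>v_*]$. By A4, this is $O(\lambda)=o(\Lambda)$ if $\beta=1$. If $\beta<1$, it is at most $C\lambda e^{-H(v_*)/C}\to0$.

For $\beta>0$, select the jumps with $|V_i|>v_*$. Then \eqref{gron} is $o_e(1)$. Since $c$ is Lipschitz and bounded below, $S(\Phi)\le(1+C\|X-\Phi\|_\infty)\Gamma$.

For $\beta=0$, select the jumps with $|V_i|>v^*:=1/(\ve\log(1/\ve))$. At most $C\Gamma$ jumps exceed $v_*$, so those between $v_*$ and $v^*$ add at most $C\Gamma/\log(1/\ve)=o_e(1)$ to \eqref{gron}. Since $H(v^*)/\Lambda\to1$, we have $S(\Phi)\le(1+o(1))\Gamma$.

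\emph{Case $\beta>1$.} Select all jumps, and put $v_*=0$ and $\Gamma=\ve\sum_{i\le N}\bar\gamma(V_i)|V_i|$. By the definition of $\bar\gamma$,
\[
\bar\gamma(v)L^{1-1/\beta}|v|\le L+\gamma(v)|v|^\beta .
\]
So the logarithm in \eqref{mgf} is at most $C\lambda e^{(1-\eta)L}=C\ve^{-1}(\ve\lambda)^\eta=o(\Lambda)$. Moreover,
\[
S(\Phi)\le\big(1+C\|X-\Phi\|_\infty+C\ve\max_{i\le N}|V_i|\big)\Gamma .
\]
Finally, $\PP(\ve\max_{i\le N}|V_i|>\eta)\le C\lambda e^{-(\eta/\ve)^\beta/C}$ and $\ve^{-\beta}\gg\Lambda$. Hence $\ve\max_{i\le N}|V_i|=o_e(1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:low}]
We realize the displacement $y_i$ of $\phi$ by $m_i$ jumps of $J$ of size close to $v_i$.
\begin{itemize}
\item If $\beta\le1$, put $z_i=y_i/c(\phi_{s_i-})$, $v_i=z_i/\ve$ and $m_i=1$.
\item If $\beta>1$, put $z_i=\int_{\phi_{s_i-}}^{\phi_{s_i}}dz/c(z)$, $v_i=\pm v_\pm L^{1/\beta}$ and $m_i=\lfloor z_i/(\ve v_i)\rfloor$. Here $\pm$ is the sign of $y_i$, and $v_\pm$ is the minimizer in \eqref{price}.
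\end{itemize}
Take $\kappa$ so small that the windows $[s_i,s_i+\kappa]$ are disjoint and lie in $[0,1]$. Put $\mathcal R_i=[s_i,s_i+\kappa]\times\{v:1\le v/v_i\le1+\kappa\}$. Let $E_n$ be the event that each $\mathcal R_i$ contains exactly $m_i$ points of the jump measure of $J$, and that the other jumps satisfy $\ve\sum|V|\le\kappa$. These requirements are independent. The last has probability tending to one, because $\ve\lambda\EE|V_1|\to0$.

Let $\nu_i\le\lambda$ be the mean number of points in $\mathcal R_i$. By A4,
\[
\log(\lambda/\nu_i)\le(1+o(1))\,\gamma(v_i)H((1+\kappa)|v_i|).
\]
If $\beta\le1$, then $\nu_i\to0$, and the $i$th requirement has probability $(1+o(1))\nu_i$. If $\beta>1$, it has probability at least $e^{-\lambda}(\nu_i/m_i)^{m_i}$, where $\log(m_i/\lambda)\le L+C$, $m_iL\le|z_i|\Lambda/v_\pm$ and $\lambda=o(\Lambda)$. In both cases we obtain
\[
-\log\PP(E_n)\le\Lambda\{(1+\kappa)^\beta S(\phi)+o(1)\}.
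\]

Now work on $E_n\cap\{\|B\|_\infty\le\kappa\}$ with $n$ large. The constants below may depend on $\phi$ but not on $\kappa$. Suppose that $X_{s_i-}=\phi_{s_i-}+O(\kappa)$. During the $i$th window, everything except the prescribed jumps moves $X$ by $O(\kappa)$.

If $\beta\le1$, the prescribed jump of $X$ is $y_i+O(\kappa)$. If $\beta>1$, let $\tilde X$ be $X_{s_i-}$ plus the prescribed jumps of $X$ made so far in the window. Each of them changes $\int_0^{\tilde X}dz/c(z)$ by $\ve v_i(1+O(\kappa))$, so the total change is $z_i+O(\kappa)$. In both cases $X_{s_i+\kappa}=\phi_{s_i+\kappa}+O(\kappa)$.

Between the windows, Gronwall's inequality keeps the error of order $\kappa$. By induction $\dist(X,\phi)=O(\kappa)$, and it remains to take $\kappa$ small.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:fine}]
Since $\beta=1$ and the cost is bounded, $\sum_i|y_i|$ and the total variation of $\phi$ are bounded.

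\emph{Reducing the number of displacements.} Keep the displacements with $|y_i|>\omega$. For each sign, run through the other displacements of that sign in order of time, and close a block as soon as its sum exceeds $\omega$ in absolute value. Replace each closed block by its sum, placed at the time of its last member. Discard the final unclosed block.

The resulting steered path $\psi$ has $m\le C/\omega$ displacements, each larger than $\omega$ in absolute value. The cumulative displacements of $\psi$ and $\phi$ differ by at most $2\omega$, so $\|\psi-\phi\|_\infty\le C\omega$.

A block has size at most $2\omega$. Pricing all its members at the position of $\phi$ just before the last one changes its cost by at most $C\omega$ times the variation of $\phi$ over its time span. Blocks of the same sign have disjoint spans. Replacing the positions of $\phi$ by those of $\psi$ changes the total cost by at most $C\omega$. Thus $S(\psi)\le S(\phi)+C\omega$.

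\emph{The event.} Now let $(s_i,y_i)_{i\le m}$ denote the displacements of $\psi$, and put $z_i=y_i/c(\psi_{s_i-})$. Consider the open intervals of length $\ve^3$ with left endpoints $(1-m\ve^3)s_i+(i-1)\ve^3$. For large $n$ they are disjoint, ordered and contained in $[0,1]$, and the $i$th lies within $\ve^2$ of $s_i$.

Let $E_n$ be the event that $J$ has exactly $m$ jumps, the $i$th at a time $\tau_i$ in the $i$th interval and with $1\le\ve V_i/z_i\le1+\omega$. We have $|z_i|/\ve\ge\ve^{-1/3}/C\to\infty$, and the permitted range of $V_i$ has length at least $\ve^{1/3}/C$. By A4,
\[
-\log\PP(E_n)\le\lambda+Cm\log(1/\ve)+(1+o(1))\frac{S(\psi)}\ve\le\frac{S(\phi)+o(1)}\ve .
\]

\emph{Tracking.} Let $\psi'$ be the steered path with displacements $(\tau_i,y_i)$. The cumulative displacements of $\psi'$ and $\psi$ differ by at most $C\ve^2$ in $L^1[0,1]$. Gronwall's inequality gives $\int_0^1|\psi'-\psi|\,dt\le C\ve^2$. The order of the displacements is unchanged, so also $|\psi'_{\tau_i-}-\psi_{s_i-}|\le C\ve^2$.

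Hence the $i$th jump of $X$ differs from $y_i$ by at most $C|y_i|(\omega+|X_{\tau_i-}-\psi'_{\tau_i-}|)$. On $E_n\cap\{\|B\|_\infty\le\omega\}$ we get
\[
|X_t-\psi'_t|\le C\omega+C\int_0^t|X_s-\psi'_s|\,ds+C\sum_{\tau_i\le t}|y_i|\,|X_{\tau_i-}-\psi'_{\tau_i-}| .
\]
Since $\sum_i|y_i|\le C$, Gronwall's inequality for measures gives $\|X-\psi'\|_\infty\le C\omega$. Combining the comparisons of $X$ with $\psi'$, of $\psi'$ with $\psi$, and of $\psi$ with $\phi$ proves the lemma.
\end{proof}

\subsection{Proof of Remark \ref{R:ext}}

(a) Replace $a(x,\mu)$ by $a((-x^*)\vee x\wedge x^*,\mu)$. For large $x^*$ the new model satisfies the original assumptions. In both models, uniformly in $\theta$ and $x^*$,
\[
\|X\|_\infty\le C\Big(1+\ve\sup_t\Big|\int_0^tb\,dW\Big|+\ve\sum_{i\le N}|V_i|\Big).
\]
With the notation of the proof of Lemma \ref{L:up}, $\ve\sum_{i\le N}|V_i|\le\ve v_*N+C\Gamma^{1/(\beta\wedge1)}$. Given $K$, we can therefore choose $x^*$ so that, for large $n$, the two processes differ with probability at most $e^{-K\Lambda}$.

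For large $x^*$ the two models also have the same steered paths of cost at most $K+1$. They then have the same $S^*\wedge K$. They have the same $R_j(\ell)$ too, provided that $\ell K>\iota_j(\phi^0)/2$. Apply the theorems to the new model and let $K\to\infty$.

(b) By A1, $\chi$ is Lipschitz for $\dist$. Together with \eqref{lip}, this gives the existence of $K$ when $\chi(\phi^0)>0$.

The proof of Theorem \ref{T1} uses A2 only in Lemma \ref{L:lin}, to compare $\|A_\mu\|_n^2$ and $\|b(\cdot,\sigma)-b\|_n^2$ with $\wh I_j[h^{\otimes2}]$. On $\{\chi(\bar X)\ge q\}$ all these quantities are of exact order $|h|^2$. So Lemma \ref{L:lin} holds on this event without A2.

If $R_j(\ell)<\ell K$ and $\eta$ is small, both halves of the proof of Theorem \ref{T1} use that lemma only where $\bar X$ is arbitrarily close to a steered path of cost at most $K$. There $\chi(\bar X)$ is bounded away from zero. \qed

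\end{document}
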